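# Local Auction Algorithms for Nonlinear Resource Allocation with Nearly Optimal Round Complexity

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider the allocation of $N$ divisible resources to $M$ tasks with convex non-increasing costs, over a bipartite network of $A$ arcs with gains. The known complexity bounds for auctions on this problem require cycle detection, and they grow without limit as the gain of a cycle approaches one. We give a deterministic auction in which each node broadcasts one short price message to its neighbors per round. Suppose that supplies and gains lie in $[1/B,B]$, the costs are $B$-Lipschitz, and the optimal cost reduction is at least $1/B$. Then the auction attains a $1-\delta$ fraction of that reduction in $O(\min\{N,M,1/\delta\}\log^7(AB/\delta))$ synchronous rounds. Nodes are assumed to know these parameters and to solve scalar problems exactly. No differentiability or strict convexity is needed. The bound is worst-case optimal up to the logarithmic factor. Its high accuracy part extends to arbitrary networks with bounded concave gain functions and no arc costs, with the length of the longest simple path in place of $\min\{N,M\}$.**

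## I. INTRODUCTION

In a nonlinear resource allocation problem (RAP), several divisible resources are split among tasks. A unit of resource is worth different amounts to different tasks, and each task has a convex cost in the total it receives. The model goes back to search theory [4], [5] and is closely tied to market equilibria [6]. When the data are spread over many agents, one would like to solve it by exchanging prices between neighbors.

Bangla and Castañón developed auctions for RAP that terminate finitely, even asynchronously [2], [3]. In [1] they added reverse bidding, $\epsilon$-scaling and cycle detection, and bounded the flow pushes per scaling phase by an expression with leading term $N^3A\Gamma$. The bound for $\epsilon$-relaxation [7] has a similar form. The parameter $\Gamma$ involves $1/(1-\gamma)$ for the gain $\gamma$ of each flow absorbing cycle. It is therefore unbounded even for $N=M=2$ and gains in $[1,2]$. A distributed implementation is left open in [1].

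The difficulty is specific to gains. Scaling in ordinary networks relies on approximately complementary prices being close to optimal ones. Now take two unit supplies and two tasks with cost $-\min\{z,1\}$, with gain $1$ on one perfect matching and $1+\epsilon$ on the other. The first matching satisfies $\epsilon$-complementary slackness with task prices $1$. Yet all optimal prices are $0$, however small $\epsilon$ is.

Sequential polynomial algorithms are known for linear gains [8], [9] and for nonlinear gains [6], [10]. They use global operations, such as highest gain paths or linear system solves. Decentralized first-order methods such as [11] converge geometrically under smoothness and strong convexity. With piecewise linear costs, RAP is a packing program, solvable to relative error $\delta$ in $\tilde O(1/\delta^2)$ parallel iterations [12]. Distributed load balancing on unrelated machines also takes a number of rounds polynomial in $1/\delta$ in [13]. For networks without gains, de Vos [14] computes exact minimum cost flows in $n^{1/2+o(1)}(\sqrt n+D)$ randomized rounds, for $n$ nodes and diameter $D$.

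In this paper, we show that for bounded data the round complexity of RAP is $\min\{N,M,1/\delta\}$, up to logarithmic factors. To our knowledge, this gives the first auction using only neighbor-to-neighbor prices that reaches high accuracy in polynomial time with general gains and nonsmooth costs. For a fixed number of resources, the number of rounds is polylogarithmic in the number of tasks.

Our basic auction uses the regularizer of Sherman [15] and of Jambulapati, Sidford and Tian [16] within a Bregman proximal iteration [18]. Linear convergence for games regularized in this way is due to Jambulapati, Jin, Sidford and Tian [17], and we prove a local version for nonlinear networks. Scaling both prices and surpluses goes back to [19], and Lemma 4 adapts translation submodularity [20]. The main new ingredient is a scaling analysis that needs no price proximity. We confine prices to shrinking boxes, which may exclude the optimum, and prove that the confinement creates little surplus.

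Section II states the model and the results. Section III presents the basic auction. Sections IV and V prove the high accuracy bound, Section VI the $1/\delta$ bound, and Section VII the lower bound. Section VIII concludes.

## II. PROBLEM FORMULATION

A RAP has $N$ sources with supplies $s_i$, $M$ sinks with convex non-increasing costs $f_j$, and $A$ arcs $(i,j)$ with gains $c_{ij}$. No node is isolated. Writing $U_j(z)=f_j(0)-f_j(z)$, the problem is

$$V^*=\max\Big\{V(x):=\sum_jU_j\Big(\sum_ic_{ij}x_{ij}\Big)\ :\ \sum_jx_{ij}=s_i,\ x\ge0\Big\}.\tag{1}$$

For $B\ge2$, the RAP is *$B$-bounded* if $s_i,c_{ij}\in[1/B,B]$, each $f_j$ is $B$-Lipschitz, and $V^*\ge1/B$.

We also consider *concave networks*, in the spirit of [6]. These are directed graphs with $A$ arcs and no loops or isolated nodes. Arc $e$ accepts a flow $x_e\in[0,\kappa_e]$ and delivers $G_e(x_e)$, where $G_e$ is continuous, concave and nondecreasing, with $G_e(0)=0$. The net inflow of node $v$ is

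$$a_v(x)=\sum_{e\text{ into }v}G_e(x_e)-\sum_{e\text{ out of }v}x_e .$$

The goal is to maximize $U(x)=\sum_vU_v(a_v(x))$, where each $U_v:\mathbb R\to\mathbb R$ is concave and nondecreasing. The network is *$B$-bounded* if $\kappa_e,G_e(\kappa_e)\le B$ and each $U_v$ is $B$-Lipschitz.

### A. Model and main results

A *local algorithm* runs in synchronous rounds. In each round, every node broadcasts one message to its neighbors, regardless of arc directions. A node knows its own data, the data of its arcs, and the common parameters named in the theorems. It has no identifier, but can tell which arc a message arrives on. It computes with real numbers and solves scalar convex problems exactly. At the end it outputs the flows on its outgoing arcs.

Throughout, $\delta\in(0,1/2]$ and $\Lambda=\log_2(AB/\delta)$.

**Theorem 1:** (a) Given $N,M,A,B,\delta$, a deterministic local algorithm with $O(\Lambda)$-bit messages finds, for every $B$-bounded RAP, a feasible $x$ with $V(x)\ge(1-\delta)V^*$ in

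$$O\big(\min\{N,M,1/\delta\}\,\Lambda^7\big)\ \text{rounds.}$$

(b) Any local algorithm with this guarantee, even in expectation and with unlimited messages, needs $\min\{N-1,M-2,\lfloor1/(3\delta)\rfloor\}-1$ rounds on some $2$-bounded RAP with $N$ sources and $M$ sinks.

**Theorem 2:** Consider a $B$-bounded concave network in which every simple undirected path has at most $L\le A$ arcs. Given $L,A,B,\delta$, a deterministic local algorithm with $O(\Lambda)$-bit messages finds a flow with $U(x)\ge\max U-\delta$ in $O(L\Lambda^7)$ rounds.

Both algorithms store a constant number of reals per arc. We call a positive number *moderate* if it lies between $2^{-O(\Lambda)}$ and $2^{O(\Lambda)}$. Note that there are at most $2A$ nodes.

### B. Duality

In a $B$-bounded concave network, $|a_v(x)|\le Z:=AB$. For prices $p\ge0$ and a box $Y$ of prices, define

$$U_v^*(p_v)=\max_{|z|\le Z}\{U_v(z)-p_vz\},\qquad \mathcal L(x,p)=\sum_vU_v^*(p_v)+p\cdot a(x),\tag{2}$$

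$$q(p)=\max_x\mathcal L(x,p),\qquad \Phi_Y(x)=\min_{p\in Y}\mathcal L(x,p).$$

Both $\mathcal L(x,\cdot)$ and $q$ are convex and $2Z$-Lipschitz in each price. We have $U(x)\le q(p)$ for all $p$. Also, $U(x)$ is the minimum of $\mathcal L(x,p)$ over prices in $[0,B]$.

Let $\Theta_v(p)=-\partial U_v^*(p)$ be the set of maximizers in (2), which we call *demands*. For a closed interval $I$ containing $p$, let $\Theta_v^I(p)$ be the set of $z$ for which $p$ minimizes $U_v^*(p')+p'z$ over $p'\in I$. This is $\Theta_v(p)$, enlarged by $[0,\infty)$ at the lower end of $I$ and by $(-\infty,0]$ at the upper end. Demands are monotone:

$$z\in\Theta_v^I(p),\ z'\in\Theta_v^I(p')\ \Longrightarrow\ (p-p')(z-z')\le0.\tag{3}$$

We write $z\in\Theta^Y(p)$ when the corresponding inclusion holds at every node.

### C. Normalized boxes and $\epsilon$-CS

Suppose that $Y_v\subseteq[d_v,2d_v]$ for moderate numbers $d_v$. Multiply all amounts at $v$ by $d_v$ and divide its price by $d_v$. This leaves $\mathcal L$ unchanged and gives a *normalized* box, with all prices in $[1,2]$. Let $C\ge1$ be a moderate bound on capacities, delivered flows and the rescaled values of $Z$.

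In these units, let $x_e^-$ be the least maximizer of $G_e(t)-2t$, and $x_e^+$ the greatest maximizer of $G_e(t)-t/2$. On $[x_e^-,x_e^+]$ the slopes of $G_e$ lie in $[1/2,2]$. For $p\in Y$, the maximum defining $q(p)$ is attained on these intervals, so we restrict flows to them.

Given such a flow $x$, each arc $e=(i,j)$ has two *residual arcs*:

- A forward arc $(i,j)$, with capacity $x_e^+-x_e$ and gain function $G_e(x_e+t)-G_e(x_e)$.
- A reverse arc $(j,i)$, with capacity $G_e(x_e)-G_e(x_e^-)$ and gain function $x_e-G_e^{-1}(G_e(x_e)-t)$.

Each residual arc $k$ thus has a capacity $\kappa_k\le C$ and a concave gain function $G_k$ with slopes in $[1/2,2]$. Let $\tilde a(h)$ be the net inflow of a residual flow $h$. If $h$ uses at most one arc of each pair, applying it to $x$ gives a flow $x\oplus h$ with net inflow $a(x)+\tilde a(h)$.

The profit of a residual arc $k=(i,j)$ is $\pi_k(t;p)=p_jG_k(t)-p_it$. We say that $(x,p)$ satisfies *$\epsilon$-complementary slackness* ($\epsilon$-CS) if $\pi_k(t;p)\le\epsilon t$ for all $k$ and all $t\in[0,\kappa_k]$.

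## III. DAMPED AUCTION

Fix a normalized box $Y$ and a flow $x$. The auction has a center $\bar p\in Y$, a radius $R\in(0,1]$, a toll $\tau\ge0$, a damping factor $\lambda\in(0,1)$ and a flow unit $\eta\in(0,1]$. Prices are confined to $I_v=Y_v\cap[\bar p_v-R,\bar p_v+R]$. We write $p=\bar p+Ru$, so $|u_v|\le1$. In every use of the auction, the neighbors of $v$ can compute $d_v$, $Y_v$ and $\bar p_v$ from its earlier messages. This section uses no property of $U_v^*$ beyond convexity and finiteness near $Y_v$.

For a state $w=(h,u)$, put $b_k=\ln(1+h_k/\eta)$ and

$$H_v=\eta+\sum_{k\ni v}(h_k+\eta),\qquad r(w)=28\sum_k(h_k+\eta)b_k+\sum_vH_vu_v^2 .$$

The partial derivatives of $r$ in $h_k$, for $k=(i,j)$, and in $u_v$ are

$$r_k=28(1+b_k)+u_i^2+u_j^2,\qquad r_v=2H_vu_v .$$

Hence $0<r_k\le K:=30+28\ln(1+C/\eta)$.

Given a vector $\omega$ indexed by residual arcs and nodes, call $w$ an *$\omega$-equilibrium* if

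$$h_k\text{ maximizes }\pi_k(t;p)-(\tau+R\omega_k)t\text{ over }t\in[0,\kappa_k]\quad\forall k,\tag{4a}$$

$$a_v(x)+\tilde a_v(h)+\omega_v\in\Theta_v^{I_v}(p_v)\quad\forall v.\tag{4b}$$

A *damped equilibrium* is an $\omega$-equilibrium with $\omega=\lambda\nabla r(w)$. In it, each arc pays at most $\lambda RK$ per unit beyond the toll, and each node misses its demand by at most $2\lambda H_v$.

**Lemma 1:** If $w$ is an $\omega$-equilibrium and $w'$ is an $\omega'$-equilibrium, then $(\omega-\omega')\cdot(w-w')\le0$.

*Proof:* Suppose that for each $k$, $h_k$ maximizes $\pi_k(t;p)-y_kt$ and $h_k'$ maximizes $\pi_k(t;p')-y_k't$. Comparing each maximizer with the other and adding gives

$$(p-p')\cdot(\tilde a(h)-\tilde a(h'))\ge(y-y')\cdot(h-h').\tag{5}$$

Here $y_k-y_k'=R(\omega_k-\omega_k')$. By (3) and (4b), the left side is at most $-R\sum_v(\omega_v-\omega_v')(u_v-u_v')$. ■

**Damped Auction:** Start from $w=(0,0)$ and repeat Steps 1–3 a total of $T$ times.

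*Step 1: (Store the memory)* Set $\zeta=(1-\lambda)\nabla r(w)$.

*Step 2: (Bid and price)* Perform $S$ rounds of the following.

- Each node announces $u_v$, rounded to a multiple of $\xi'$. The node and its neighbors clip this value so that $p_v\in I_v$.
- Both ends of each arc $k$ compute the *bid* $h_k\in[0,\kappa_k]$ that maximizes $(\pi_k(h_k;p)-\tau h_k)/R+\zeta_kh_k-r(h,u)$ at the announced $u$.
- Each node chooses the $u_v$, with $p_v\in I_v$, that minimizes
$$\big[U_v^*(p_v)+p_v(a_v(x)+\tilde a_v(h))\big]/R+H_vu_v^2-\zeta_vu_v.$$

*Step 3: (Update the state)* Let $w$ consist of the last announced $u$ and its bids.

At the end, output the last announced vector $\hat u$ and its prices $\hat p$. Also output the flow $\hat h$ that solves (4a) with $\omega=\lambda\nabla r(\hat h,\hat u)$.

Since $r$ is separable in $h$ for fixed $u$, each computation is a scalar problem with a unique solution. For linear gains, a bid is a shifted and clipped exponential of a function of the two prices.

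### A. Convergence of the damped auction

**Lemma 2:** For fixed $\zeta$, bidding followed by pricing is a $1/2$-contraction of $u$ in the maximum norm.

*Proof:* Suppose that $u,u'$ produce bids $h_k>h_k'$ on $k=(i,j)$. Let $\gamma\in[1/2,2]$ be the slope of the chord of $G_k$ between them. Optimality and concavity give

$$(\gamma p_j-p_i-\tau)/R+\zeta_k\ge r_k(h,u),\qquad(\gamma p_j'-p_i'-\tau)/R+\zeta_k\le r_k(h',u').$$

Subtracting, $28(b_k-b_k')\le7\|u-u'\|_\infty$. Thus $\|b-b'\|_\infty\le\|u-u'\|_\infty/4$.

Next suppose that bids $h,h'$ produce $u_v,u_v'$, and by symmetry let $H_v\ge H_v'$. By (3),

$$(u_v-u_v')\big[\tilde a_v(h)-\tilde a_v(h')+2H_v(u_v-u_v')+2(H_v-H_v')u_v'\big]\le0 .$$

Hence $2H_v|u_v-u_v'|\le4\sum_{k\ni v}|h_k-h_k'|$. The logarithmic mean is at most the arithmetic mean, so $|h_k-h_k'|\le|b_k-b_k'|(h_k+h_k'+2\eta)/2$. The sum is therefore at most $H_v\|b-b'\|_\infty$, and $|u_v-u_v'|\le2\|b-b'\|_\infty$. ■

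**Proposition 1:** A damped equilibrium $w^*=(h^*,u^*)$ exists. Let $\lambda,\eta,\xi$ be moderate. Then $S,T,\xi'$ can be chosen so that the auction takes $O(\Lambda^2/\lambda)$ rounds, uses $O(\Lambda)$-bit messages, and achieves

$$\|\hat u-u^*\|_\infty\le\xi,\qquad\|\hat h-h^*\|_1\le\xi .$$

*Proof:* Given $w$, let $w^+$ be the exact fixed point of Step 2 without rounding. It is an $\omega$-equilibrium for $\omega=\nabla r(w^+)-(1-\lambda)\nabla r(w)$. By Lemma 2 and the continuity of bids and prices in $\zeta$, it depends continuously on $w$. Brouwer's theorem gives a point with $w^+=w$, which is a damped equilibrium.

Consider the second derivative of $r$ in a direction $(\dot h,\dot u)$. Each mixed term satisfies

$$|4u_v\dot h_k\dot u_v|\le2\dot h_k^2/(h_k+\eta)+2(h_k+\eta)\dot u_v^2 .$$

The diagonal terms absorb these and leave at least $2\eta\|\dot u\|_2^2$. So $r$ is convex, and

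$$D(w,w'):=r(w)-r(w')-\nabla r(w')\cdot(w-w')\ge\eta\|u-u'\|_\infty^2 .$$

Lemma 1, applied to $w^+$ and $w^*$, expands to

$$(1-\lambda)\big[D(w^*,w^+)+D(w^+,w)-D(w^*,w)\big]+\lambda\big[D(w^*,w^+)+D(w^+,w^*)\big]\le0 .$$

Therefore $D(w^*,w^+)\le(1-\lambda)D(w^*,w)$.

Take $S=\lceil\log_2(1/\xi')\rceil+2$. By Lemma 2, Step 3 returns a point within $3\xi'$ of $w^+$ in the coordinates $(b,u)$. The gradient of $D(w^*,\cdot)$ at $w$ is $\nabla^2r(w)(w-w^*)$. Thus this function and its Lipschitz constant in $(b,u)$ are bounded by a polynomial $E$ in $A,C,1/\eta$. After $T$ repetitions,

$$\eta\|\hat u-u^*\|_\infty^2\le(1-\lambda)^TE+3E\xi'/\lambda .$$

The first argument of Lemma 2, applied to (4a), gives $\|\hat b-b^*\|_\infty\le\|\hat u-u^*\|_\infty/(4\lambda)$. Also $|\hat h_k-h_k^*|\le(C+1)|\hat b_k-b_k^*|$. A moderate $\xi'$ and $T=O(\Lambda/\lambda)$ therefore suffice. ■

## IV. PRICE AND SURPLUS SCALING

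We now solve the problem on one normalized box $Y$. Call $x$ *$(\epsilon,F)$-good* if there are $p\in Y$ and $z\in\Theta^Y(p)$ such that $(x,p)$ satisfies $\epsilon$-CS and the *surplus* $a(x)-z$ has $\ell_1$ norm at most $F$. The witnesses $p,z$ are used only in the analysis.

The next lemma replaces cycle detection. A small toll keeps all bids off cycles and bounds their total volume.

**Lemma 3:** Let $x$ be $(\epsilon,F)$-good with $\epsilon L\le1/2$. Let $p\in Y$ and $z\in\Theta^Y(p)$, and let $h$ satisfy $\pi_k(h_k;p)>2\epsilon h_k$ whenever $h_k>0$. Then, with $g=a(x)+\tilde a(h)-z$,

$$\|h\|_1\le4L(F+\|g\|_1).$$

*Proof:* Let $p^\circ,z^\circ$ be witnesses for $x$, with surplus $g^\circ$. For $k=(i,j)$ with $h_k>0$, put $\gamma_k=G_k(h_k)/h_k$. Since prices lie in $[1,2]$,

$$\gamma_kp_j^\circ\le(1+\epsilon)p_i^\circ,\qquad\gamma_kp_j>(1+\epsilon)p_i.\tag{6}$$

Thus $p_v/p_v^\circ$ strictly increases along the support of $h$, and this support is acyclic.

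Regard $h$ as a flow with linear gains $\gamma_k$. Being acyclic, it decomposes into flows on simple paths from nodes with $\tilde a_v(h)<0$ to nodes with $\tilde a_v(h)>0$. The amounts sent or delivered at $v$ add up to $|\tilde a_v(h)|$. By (6), every subpath has gain between $1/2$ and $2(1+\epsilon)^L\le4$. So the flow on any arc of a path is at most four times the amount sent, and at most twice the amount delivered.

Every path starts at a node with $p_v<p_v^\circ$ or ends at a node with $p_v>p_v^\circ$. Now $\tilde a(h)=z-z^\circ+g-g^\circ$. By (3), a node of the first kind sends at most $|g_v|+|g_v^\circ|$, and a node of the second kind receives at most that amount. Charge each path to such an end, and recall that it has at most $L$ arcs. ■

**Scaling Phase:** The input is an $(\epsilon,F)$-good flow $x$.

*Step 1: (Set the parameters)* Put

$$\tau=2\epsilon,\quad m=\lceil\log_2(1/\epsilon)\rceil,\quad\eta=\min\{1,F/A\},\quad\lambda=\frac1{72KL(m+1)},$$

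and choose a moderate $\xi\le\min\{\lambda,F/42\}$.

*Step 2: (Refine the prices)* For $l=0,\dots,m$, run the damped auction with radius $2^{-l}$, always from the same flow $x$. The first center is the lower corner of $Y$. Each later center is the preceding output price.

*Step 3: (Move the flow)* Replace $x$ by $x\oplus\hat h$, where $\hat h$ is the output of the last auction.

Step 3 is well defined. By (4a), a used arc has positive marginal profit at zero. By concavity, this cannot hold for both arcs of a residual pair.

**Proposition 2:** Let $\epsilon,F$ be moderate, with $\epsilon L\le1/2$. A scaling phase takes $O(L\Lambda^5)$ rounds and returns a $(3\epsilon,F/2)$-good flow. This flow has a witness price within $\xi$ of the last output price.

*Proof:* The round bound follows from Proposition 1, since $K,m=O(\Lambda)$.

Let $(h^l,u^l)$ be the damped equilibrium at level $l$, with prices $p^l$. By (4b), we can write

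$$g^l:=a(x)+\tilde a(h^l)-z^l=\nu^l-(2\lambda H_vu_v^l)_v,\qquad z^l\in\Theta^Y(p^l).$$

Here $\nu^l$ is the extra demand allowed by the ends of $[\bar p_v-R,\bar p_v+R]$. So $\nu_v^l$ vanishes unless $|u_v^l|=1$, and its sign is opposite to that of $u_v^l$. At level $0$ we have $I=Y$, and we take $\nu^0=0$.

Put $F_l=\|g^l\|_1$ and $W_l=\|h^l\|_1$. Since $\sum_vH_v\le2W_l+6A\eta$,

$$u^l\cdot g^l\le-\|\nu^l\|_1,\qquad F_l\le\|\nu^l\|_1+\lambda(4W_l+12F).\tag{7}$$

By (4a) and $r_k>0$, Lemma 3 applies and gives

$$W_l\le4L(F+F_l).\tag{8}$$

Now compare levels $l\ge1$ and $l-1$, with $R=2^{-l}$. Their arc charges lie in $[\tau,\tau+2\lambda RK]$. By (5), and by (3) applied to $z^l$ and $z^{l-1}$,

$$(p^l-p^{l-1})\cdot(g^l-g^{l-1})\ge-2\lambda RK(W_l+W_{l-1}).$$

By Proposition 1, $(p^l-p^{l-1})/R$ is within $2\xi$ of $u^l$ in the maximum norm. The first part of (7) then yields

$$\|\nu^l\|_1\le F_{l-1}+2\xi(F_l+F_{l-1})+2\lambda K(W_l+W_{l-1}).$$

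Combine this with (7) and (8), using $K\ge30$ and $\xi\le\lambda$:

$$F_l-F_{l-1}\le9\lambda KL(2F+F_l+F_{l-1})=\frac{2F+F_l+F_{l-1}}{8(m+1)}.$$

This also holds for $l=0$ with $F_{-1}=0$. As long as $F_{l-1}\le F/2$, it implies $F_l-F_{l-1}\le3F/(7(m+1))$. By induction, $F_m\le3F/7$. Replacing $h^m$ by $\hat h$ adds at most $3\xi\le F/14$. So the new flow has surplus at most $F/2$ relative to $z^m$.

Finally, $(\hat h,\hat u)$ satisfies (4a) exactly. Sending more along any residual arc earns at most $\tau+\lambda K2^{-m}$ per unit. By concavity, moving against a used arc earns nothing. Passing from $\hat p$ to $p^m$ adds at most $3\xi2^{-m}$ per unit. The total is at most $2\epsilon+2^{-m}\le3\epsilon$. ■

**Proposition 3:** For a normalized box $Y$ and a moderate $\Delta\le1$, $O(L\Lambda^6)$ rounds suffice to find a flow $x$ and prices $\hat p\in Y$ with $q(\hat p)-\Phi_Y(x)\le\Delta$.

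*Proof:* Let $x$ be $(\epsilon,F)$-good with witnesses $p,z$. Then $\epsilon$-CS gives $q(p)-\mathcal L(x,p)\le2AC\epsilon$. Since $z\in\Theta^Y(p)$ and the sides of $Y$ have length at most one, $\mathcal L(x,p)-\Phi_Y(x)\le F$. Moving each price by $\xi$ changes $q$ by at most $4AC\xi$.

Start with a maximizer of $\mathcal L(\cdot,p)$ at the lower corner of $Y$. It is $(0,4AC)$-good. Run $J=\lceil\log_2(12AC/\Delta)\rceil=O(\Lambda)$ phases, beginning with $\epsilon=3^{-J}\Delta/(6AC)$ and keeping $\xi\le\Delta/(12AC)$. All parameters are moderate, and $\epsilon L\le1/2$ throughout. At the end, each of the three errors is at most $\Delta/3$. ■

## V. LOWERING THE PRICE FLOOR

It remains to find a suitable box. Put $\theta=5/4$ and $P_n=B\theta^{-n}$. Let $q_n$ be the minimum of $q$ over prices in $[P_n,B]$.

**Floor Auction:** Start with $p_v^0=B$ for all $v$. At stage $n\ge1$, apply Proposition 3 to the box

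$$Y_v^n=[p_v^{n-1}/\theta^2,\ \theta p_v^{n-1}]\cap[P_n,B],\tag{9}$$

and call the result $(x^n,p^n)$. Stop after the first stage with $P_n\le\delta/(8AZ)$.

Since $\theta^3<2$, the units $d_v=p_v^{n-1}/\theta^2$ normalize this box. The box need not contain optimal prices, but it contains prices of nearly optimal value.

**Lemma 4:** Let $p$ have entries in $[P_{n-1},B]$, with $q(p)\le q_{n-1}+\Delta'$. Then some $\tilde p$ with $p/\theta\le\tilde p\le p$ satisfies $q(\tilde p)\le q_n+2\Delta'$.

*Proof:* The function $q$ is the sum of the terms $U_v^*$ and the arc terms $\psi_e(p)=\max_t\{p_jG_e(t)-p_it\}$. Each $\psi_e$ is positively homogeneous. Writing $\vee,\wedge$ for the componentwise maximum and minimum, it is also submodular:

$$\psi_e(y\vee y')+\psi_e(y\wedge y')\le\psi_e(y)+\psi_e(y').$$

To see this, it suffices to treat $y_i\ge y_i'$ and $y_j\le y_j'$. Take the two maximizers on the left, and use the larger for $y'$ and the smaller for $y$. As $G_e$ is nondecreasing, the sum does not decrease.

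Let $p^*$ attain $q_n$, and put $y=p^*\wedge p$. Submodularity gives

$$q(y)\le q_n+q(p)-q(p^*\vee p)\le q_n+\Delta' .$$

Set $\tilde p=y\vee(p/\theta)$ and $y'=(\theta y)\wedge p$. We claim that

$$\theta q(\tilde p)+q(y')\le\theta q(y)+q(p).\tag{10}$$

For arc terms, this is submodularity at $\theta y$ and $p$. For a node with $y_v\ge p_v/\theta$, the two sides agree. For any other node, $\tilde p_v$ and $y_v'$ lie in $[y_v,p_v]$, and $\theta\tilde p_v+y_v'=\theta y_v+p_v$. Convexity of $U_v^*$ then gives the inequality.

The entries of $y'$ lie in $[P_{n-1},B]$, so $q(y')\ge q(p)-\Delta'$. By (10), $q(\tilde p)\le q(y)+\Delta'$. ■

*Proof of Theorem 2:* Put $\Delta_n=q(p^n)-q_n$, so that $\Delta_0=0$. Lemma 4, applied to $p^{n-1}$, gives a point $\tilde p\in Y^n$. Hence

$$q(p^n)\le\Phi_{Y^n}(x^n)+\Delta\le q(\tilde p)+\Delta .$$

So $\Delta_n\le2\Delta_{n-1}+\Delta$, and $\Delta_n\le(2^n-1)\Delta$.

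Let $n=O(\Lambda)$ be the last stage, and put $\alpha=P_n/(8B)$. For any $y$ with entries in $[P_n,B]$, the point $(1-\alpha)\tilde p+\alpha y$ lies in $Y^n$. By convexity,

$$q_n-\Delta\le\Phi_{Y^n}(x^n)\le(1-\alpha)(q_n+2\Delta_{n-1})+\alpha\mathcal L(x^n,y).$$

Thus $\mathcal L(x^n,y)\ge q_n-2^n\Delta/\alpha$. Allowing prices down to $0$ lowers the minimum by at most $4AZP_n\le\delta/2$. With the moderate choice $\Delta=2^{-n-1}\alpha\delta$, we get $U(x^n)\ge q_n-\delta\ge\max U-\delta$. The stages take $O(L\Lambda^7)$ rounds in total. ■

### A. Application to RAP

Regard a RAP as a concave network with $\kappa_{ij}=s_i$ and $G_{ij}(t)=c_{ij}t$. At sinks, extend $U_j$ by $U_j(z)=Bz$ for $z<0$. At sources, put $U_i(z)=B^2\min\{0,z+s_i\}$. This network is $B^2$-bounded, and its optimum is at least $V^*$. Its simple paths have at most $\min\{2N,2M,A\}$ arcs.

Apply Theorem 2 with additive error $\delta/B\le\delta V^*$. A source that sends too much then scales its flows down. The sinks lose at most $B^2$ per unit withdrawn, which equals the penalty removed. A source that sends too little puts the remainder on any arc. This proves the bound $O(\min\{N,M\}\Lambda^7)$ in Theorem 1(a).

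Run sequentially, the method solves $O(A\min\{N,M\}\Lambda^7)$ scalar problems. Unlike the bounds of [1], [7], this count does not involve $\Gamma$.

## VI. ELASTIC SUPPLIES

For the $1/\delta$ bound, we let each supply grow slightly with its price. This restores enough price proximity for one damped auction per stage to suffice.

In this section, $Z=2AB^2$ and all arcs have capacity $4BZ$. Let $P$ be the first floor $P_n$ with $P_n\le\delta/(ABZ)$. Sinks use the extended $U_j$ of Section V-A in (2), so $\Theta_j(p)\subseteq[0,Z]$ for $p<B$. For sources, $U_i^*$ is an antiderivative of

$$s_i(p)=s_i\,(p/B^2)^\beta,\qquad\beta=\delta/\ln(4B^3/P),$$

so $\Theta_i(p)=\{-s_i(p)\}$. Source prices will stay in $[P/(4B),2B^2]$, where $e^{-\delta}s_i\le s_i(p)\le2s_i$. Put

$$Q_0=\frac P{8B^2},\quad Q_1=4AB^3,\quad\sigma=\frac\beta{800\ln(Q_1/Q_0)},\quad\eta'=\frac{\sigma Q_0}{3AB}.$$

Write $o_i(x)=\sum_jx_{ij}$. After stage $n$, there will be a triple $(x,p,z)$ with the following properties.

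- (C1) $c_{ij}p_j\le e^\sigma p_i$ on every arc, and $c_{ij}p_j\ge p_i$ if $x_{ij}>0$.
- (C2) $|a_j(x)-z_j|\le\sigma a_j(x)+\eta'$ at every sink.
- (C3) $e^{-\sigma}s_i(p_i)\le o_i(x)\le e^\sigma s_i(p_i)$ at every source.
- (C4) $p_j\in[P_n,B]$ and $z_j\in\Theta_j^{[P_n,B]}(p_j)$ at every sink.

These properties imply $e^{-\sigma}P/B\le p_i\le B^2$.

**Lemma 5:** Let $(x,p,z)$ and $(x',p',z')$ satisfy (C1) and (C2), with sink prices in $(0,B]$ and source prices in $[P/(4B),2B^2]$. Put $\rho_v=\ln(p_v'/p_v)$, and let $t_0\ge0$. Suppose that:

- every sink with $\rho_j>t_0$ has $z_j'\le z_j$;
- every source with $\rho_i>t_0$ has $o_i(x')\ge e^{-\sigma}s_i(p_i')$ and $o_i(x)\le e^\sigma s_i(p_i)$.

Then $\rho_i\le t_0+0.15$ at every source.

*Proof:* By (C1),

$$x_{ij}'>0\Rightarrow\rho_j\ge\rho_i-\sigma,\qquad x_{ij}>0\Rightarrow\rho_i\ge\rho_j-\sigma.\tag{11}$$

Let $Q(t)$ be the sum of $p_i's_i(p_i)$ over sources with $\rho_i>t$. If it is nonzero, it lies in $[Q_0,Q_1]$. For $t\ge t_0+0.1$, the hypotheses and (11) give

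$$\begin{aligned}
e^{\beta/10-\sigma}Q(t)&\le\sum_{i:\rho_i>t}p_i'o_i(x')\le\sum_{j:\rho_j>t-\sigma}p_j'a_j(x')\\
&\le e^{3\sigma}\sum_{j:\rho_j>t-\sigma}p_j'a_j(x)+3AB\eta'\le e^{5\sigma}Q(t-2\sigma)+\sigma Q_0 .
\end{aligned}$$

The third inequality uses (C2) and $z_j'\le z_j$. If $Q(t)>0$, it follows that

$$Q(t-2\sigma)\ge e^{\beta/10-7\sigma}Q(t)\ge e^{\beta/20}Q(t).$$

If $Q(t_0+0.15)>0$, we can apply this more than $1/(40\sigma)$ times. Then $Q$ grows by a factor exceeding $Q_1/Q_0$, a contradiction. ■

**Elastic Auction:**

*Step 1: (Initialize)* Put $p_j=B$ and $p_i=B\max_jc_{ij}$. Each source announces a value $\bar p_i$ within a factor $e^\sigma$ of $p_i$. Put $\bar p_j=B$.

*Step 2: (Lower the floor)* For each $n\ge1$ with $P_n\ge P$, form the box $[\bar p/\theta^2,\theta\bar p]$, intersected with $[P_n,B]$ at sinks. Normalize it by $d=\bar p/\theta^2$. Run one damped auction from $x=0$, with center $\bar p$, $R=1$, $\tau=0$ and $\lambda=\sigma/K$. Let $\bar p$ be its output price.

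*Step 3: (Output)* Each source rescales its last output flows to sum to $s_i$.

The numbers $\eta$ and $\xi\le\sigma/2$ are moderate and sufficiently small, as required below.

**Proposition 4:** On a $B$-bounded RAP, the elastic auction takes $O(\Lambda^6/\delta)$ rounds and returns a feasible flow of value at least $(1-O(\delta))V^*$.

*Proof:* There are $O(\Lambda)$ stages and $1/\lambda=O(\Lambda^3/\delta)$. Proposition 1 gives the round bound.

We show by induction that (C1)–(C4) hold for a triple whose prices are within a factor $e^\sigma$ of $\bar p$. For $n=0$, let each source send $s_i(p_i)$ on an arc of largest gain, and put $z_j=a_j(x)$.

Let $(x,p,z)$ be the triple of stage $n-1$. All normalized gains at stage $n$ are at most $e^{3\sigma}<\theta$, so $x_e^-=0$ and the zero flow is allowed. Let $(x',p')$ be the damped equilibrium in the original units, and let $z_v'$ be the left side of (4b) in those units.

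In normalized units, $H_v\le2|a_v(x')|+3A\eta$, and we have $\lambda\le\sigma/30$. For small enough $\eta$, it follows that in the original units

$$|z_v'-a_v(x')|\le\sigma|a_v(x')|/7+\eta' .$$

This gives (C2). Since $\eta'\le\sigma s_i(p_i')/12$, it also gives most of (C3). The lower bound holds unless $p_i'$ is at the bottom of its interval, and the upper bound holds unless $p_i'$ is at the top.

No arc carries its full capacity $4BZ$. Otherwise its source would be at the top of its interval and its sink at the bottom. Then $c_{ij}p_j'\le e^{3\sigma}\bar p_i<p_i'$, contradicting (4a). So (4a) gives (C1) on arcs with normalized gain at least $1/2$. The other arcs carry no flow and satisfy (C1) throughout the box.

Next we show that the artificial ends of the box do not matter. If $p_j'>p_j$, then $p_j<B$ and $p_j'$ is above the bottom of its interval, so $z_j'\le z_j$. Lemma 5 with $t_0=0$ now bounds $p_i'/p_i$ from above. If $p_j>\theta p_j'$, then $p_j>P_{n-1}$ and $p_j'$ is below the top of its interval, so $z_j\le z_j'$. Lemma 5 also applies with the triples exchanged and $t_0=\ln\theta$. Together,

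$$e^{-0.15}/\theta\le p_i'/p_i\le e^{0.15}.$$

As $\ln\theta>0.22$, every source price is interior, and (C3) holds.

It remains to obtain (C4) at sinks priced at an artificial end.

- If $p_j'=\theta\bar p_j<B$, then (11) forces $a_j(x)=0$. So $z_j\le\eta'$ and $\Theta_j(p_j')\subseteq[0,\eta']$. Raise $z_j'$ to $\max\Theta_j(p_j')$.
- If $p_j'=\bar p_j/\theta^2>P_n$, then (11) forces $a_j(x')=0$, so $z_j'\le\eta'$. Lower $z_j'$ to $\min\Theta_j(p_j')\ge0$.

Both changes preserve (C2). This completes the induction.

Let $(x,p,z)$ be the last triple and let $x^*$ be optimal for (1). By (C1) and (C3),

$$\sum_jp_ja_j(x^*)\le e^\sigma\sum_ip_is_i\le e^{2\sigma+\delta}\sum_ip_io_i(x)\le e^{2\sigma+\delta}\sum_jp_ja_j(x).$$

Put $t=(1-\sigma)e^{-2\sigma-\delta}$. By (C2), $\sum_jp_j(t\,a_j(x^*)-z_j)\le AB\eta'$. Since $|z_j|\le Z$, (C4) gives $U_j^*(p_j)+p_jz_j\le U_j(z_j)+2ZP$. Using concavity and $U_j(0)=0$, we obtain

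$$\begin{aligned}
tV^*\le\sum_jU_j(t\,a_j(x^*))&\le\sum_jU_j(z_j)+AB\eta'+2AZP\\
&\le(1+\sigma)V(x)+2AB\eta'+2AZP .
\end{aligned}$$

The additive terms are $O(\delta/B)=O(\delta V^*)$. For small enough $\xi$, replacing $x$ by the computed flow also costs $O(\delta/B)$. Step 3 then multiplies each flow by at least $e^{-2\sigma}$, which retains at least that fraction of the value. ■

Dividing $\delta$ by a constant, and using the faster of the two algorithms, completes the proof of Theorem 1(a).

## VII. LOWER BOUND

The lower bound is a standard indistinguishability argument on a path.

*Proof of Theorem 1(b):* Let $k=\min\{N-1,M-2,\lfloor1/(3\delta)\rfloor\}$, and assume $k\ge2$. Take sinks $0,\dots,k$ and sources $1,\dots,k$, with source $i$ joined to sinks $i-1$ and $i$. All supplies and gains are $1$. Every one of these sinks has cost $-\min\{z,1\}$, except that one end sink has cost $0$. The remaining nodes form a separate component with zero costs. For either choice of the exceptional end, $V^*=k$.

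Let $i=\lceil k/2\rceil$. If sink $k$ is exceptional, sinks $0,\dots,i-1$ receive $i-x_{ii}$ in total, so $V(x)\le k-x_{ii}$. If sink $0$ is exceptional, then likewise $V(x)\le k-(1-x_{ii})$.

Source $i$ is at distance at least $k-1$ from both ends. After fewer than $k-1$ rounds, its output has the same distribution in both instances. In one of them, the expected loss is at least $1/2>\delta k$. ■

## VIII. CONCLUSIONS

For bounded data, we have determined the worst-case round complexity of RAP up to logarithmic factors. Gains do not force an auction to detect cycles or to pay for cycles whose gain is close to one. A small toll makes the bids acyclic, and the error from confining prices can be charged to surplus.

Several questions remain. We have not optimized the factor $\Lambda^7$ or tested the algorithms numerically. The lower bound uses a long path, so faster algorithms may exist on networks of small diameter. The algorithms can run asynchronously if each node waits for its neighbors' previous messages [21], but we prove nothing about outdated prices as in [3]. Finally, separate arc costs are not covered, since the acyclicity argument of Lemma 3 fails for them.
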